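# The Limits of Threshold Attacks in Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract—** A malicious expert who attacks the weighted average forecaster follows a threshold policy if he tells the truth below some relative weight and lies above it. We ask when such a policy is optimal against any number of honest experts, whose errors may be correlated across experts and time. We consider continuous, strictly increasing losses of the prediction error that are analytic on $(0,1)$. Threshold policies are optimal at every learning rate exactly for the concave quadratic losses, which include the absolute loss. For a given loss and learning rate, either one threshold always suffices, or there are examples of a fixed horizon that need arbitrarily many. The second case holds for the square loss at every learning rate. It also holds for the clipped logarithmic loss at every rate except the Bayesian one, at which always lying is optimal.

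## I. INTRODUCTION

A recommendation system that learns from expert advice [1], [2] averages the opinions of its experts and lowers the weights of those who err. An expert who wants to harm the system therefore faces a trade-off. A lie does damage now, while a true recommendation earns weight for later lies.

Truong and Kiyavash [3] modeled this trade-off as a Markov decision process with one malicious and one honest expert. For the logarithmic loss with Bayesian updates, they proved that always lying is optimal. Their simulations indicated the same for the square loss. For the absolute loss, they indicated a threshold policy whose threshold grows with the honest expert's accuracy. In all three cases, the optimal action changes at most once as the attacker's weight increases.

In this paper, we determine how far this structure extends. We allow any number of honest experts with any joint law of errors, and any continuous, strictly increasing loss $Q(|\hat y-y|)$ with $Q(0)=0$ that is analytic on $(0,1)$.

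- If $Q(u)=u+\beta u(1-u)$ with $0\le\beta\le1$, a threshold policy is optimal for every honest population, horizon and learning rate (Theorem 1).
- If a threshold policy fails once at horizon $N$, then, for the same loss and learning rate, some populations need arbitrarily many thresholds at horizon $N+1$ (Theorem 2).
- Up to scaling, every loss outside the family above fails at all small learning rates (Theorem 4). In particular, the absolute loss is the only convex loss for which thresholds always suffice.
- The square loss fails at every learning rate. The clipped logarithmic loss fails at every rate except the one used in [3].

Section II reviews earlier work, and Section III sets up the model. Section IV proves the threshold theorem, and Section V constructs the counterexamples. Section VI returns to the three losses of [3], and also shows that the threshold need not grow with the honest accuracy. Section VII concludes.

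## II. RELATED WORK

The closest result is due to Truong et al. [4]. They proved that a threshold policy is optimal for the absolute loss with two experts and discounted costs, and they treated many i.i.d. honest experts by a mean field approach. Theorem 1 needs no discounting, independence or approximation. Etesami et al. [5] showed that always lying is asymptotically optimal among offline attacks for the absolute loss, and gave a dynamic program for online attacks. Bayraktar et al. [6] bounded the long-run value of the online attack. We know of no earlier characterization of the losses that admit threshold attacks.

Several of our tools are borrowed. The comparison of "truth, then lie" with "lie, then truth" underlies condition (33) of [3]. Identity (2) below is the usual potential argument for exponential weights [7]. Quah and Strulovici [8] study when single crossing survives averaging, and our use of a common normalizing function is in that spirit. Proposition 2 uses the two-state policy of [6] and an accounting of loops similar to that of Gravin et al. [9].

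## III. PROBLEM FORMULATION

Outcomes and recommendations are binary. The system predicts the weighted average $\hat y$ of the recommendations and incurs the loss $Q(|\hat y-y|)$. It then multiplies the weight of each wrong expert by $e^{-\eta}$, where $\eta>0$ is the learning rate. Put $\gamma=1-e^{-\eta}$. **Throughout, $Q$ is continuous and strictly increasing on $[0,1]$, real analytic on $(0,1)$, and $Q(0)=0$.**

One expert, the attacker, maximizes the expected total loss over a finite horizon. He knows the outcomes and the joint law of the honest errors, which his actions do not affect. He sees past honest recommendations but not the current ones.

Write his relative weight as $p=\sigma(x)=1/(1+e^{-x})$. Let $z=1$ if he lies and $z=0$ otherwise. Let $h$ be the fraction of the honest weight that errs in the current round. The system's error $u=|\hat y-y|$ and the state transition are

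$$u=pz+(1-p)h,\qquad x\mapsto x+\xi(h)-\eta z,\qquad \xi(h):=-\ln(1-\gamma h). \tag{1}$$

The function $\xi$ maps $[0,1]$ increasingly onto $[0,\eta]$. In round $k$, the total weight is multiplied by $1-\gamma u_k$ and the honest weight by $1-\gamma h_k$. With $\Lambda(x)=\ln(1+e^x)$, this gives

$$\xi(u_k)-\xi(h_k)=\Lambda(x_k)-\Lambda(x_{k+1}). \tag{2}$$

We describe the honest experts by an *environment*. This is a finite rooted tree whose edges carry transition probabilities and labels $h\in[0,1]$. In each round the attacker acts, and then an edge is drawn and revealed. Play ends at a leaf, where the value is zero. At any other node, $V(x)=\max_z V(x,z)$, where

$$V(x,z)=\mathbb E\big[Q(pz+(1-p)h)+\bar V(x+\xi(h)-\eta z)\big]. \tag{3}$$

The expectation is over the next edge, and a bar refers to the subtree that it enters. Define

$$D(x)=V(x)-V(x-\eta),\qquad c(x,h)=Q(p+(1-p)h)-Q((1-p)h)>0.$$

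The *advantage of truth* at the root is

$$F(x):=V(x,0)-V(x,1)=\mathbb E\big[\bar D(x+\xi(h))-c(x,h)\big]. \tag{4}$$

**Definition 1.** *The number of thresholds of an environment is the largest $n$ for which there are $x_0<\dots<x_n$ with $F(x_{i-1})F(x_i)<0$ for all $i$. The pair $(Q,\eta)$ has the threshold property if every environment has at most one threshold.*

We use three elementary facts.

- **(P1)** A convex combination of advantage functions is an advantage function. To obtain it, merge the roots and rescale the probabilities of their edges.
- **(P2)** $F(x)\to-Q(1)$ as $x\to\infty$, because $\bar D\to0$ and $c\to Q(1)$.
- **(P3)** On a path of $n$ edges labeled $0$, a true recommendation changes nothing, so always lying is optimal. Hence $D(x)=Q(\sigma(x))-Q(\sigma(x-n\eta))$.

By (P2), the threshold property says that no environment has $F(x_1)<0<F(x_2)$ with $x_1<x_2$. At every node it is then optimal to tell the truth below some weight and to lie above it.

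Every population of honest experts gives an environment, whose nodes are the histories of their errors. The next lemma gives a converse, so all our examples can be realized by binary experts.

**Lemma 1.** *The advantage function of an environment of depth at most $N$ is a uniform limit of those of finite populations with horizon $N$ and equal initial honest weights.*

*Proof.* Extend every branch to depth $N$ by edges labeled $1$. On these edges the attacker earns $Q(1)$ at any weight, so $F$ is unchanged.

Next, move each label by at most $\delta$ to a multiple of $1/m$, with $m$ large, so that sibling edges have distinct labels. For any assignment of actions to nodes, each error $u_k$ changes by $O(N\delta)$, uniformly in $x$. Thus the change in $F$ tends to zero uniformly with $\delta$.

Index the honest experts by $(i_1,\dots,i_N)\in\{1,\dots,m\}^N$. Let an expert err in round $k$ exactly when $i_k\le mh_k$. Its weight before that round does not depend on $i_k$, so the erring fraction of the honest weight is $h_k$. The errors reveal the edge taken and nothing else. □

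## IV. EFFECTS OF RELATIVE WEIGHTS ON THE ADVANTAGE OF TRUTH

In this section, we derive a recursion for $F$ and use it to prove the threshold theorem. Write $F^\pm=\max(\pm F,0)$ and

$$d(x,h)=Q(p+(1-p)h)-Q\big((1-\sigma(x-\eta))h\big),$$

$$s(x;h,\bar h)=d(x+\xi(h),\bar h)-c(x,h).$$

The function $s$ is the gain from playing "truth, lie" in place of "lie, truth" on consecutive labels $h,\bar h$.

**Lemma 2.** *In every environment of positive depth, $0\le D\le Q(1)$, $|F|\le Q(1)$, and*

$$D(x)=\mathbb E\,d(x,h)+F^+(x)-F^-(x-\eta). \tag{5}$$

*Proof.* A lie at $x$ and the truth at $x-\eta$ lead to the same state. Hence $V(x,1)-V(x-\eta,0)=\mathbb E\,d(x,h)\in[0,Q(1)]$, which gives (5).

The bounds on $D$ follow by induction on the depth. If lying is optimal at $x$, then $D(x)\le\mathbb Ed$. Otherwise, $D(x)\le V(x,0)-V(x-\eta,0)\le\sup\bar D$. If the truth is optimal at $x-\eta$, then $D(x)\ge\mathbb Ed$. Otherwise, $D(x)\ge V(x,1)-V(x-\eta,1)\ge\inf\bar D$. The bound on $F$ follows from (4). □

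The inequality $D\ge0$ is the counterpart of Theorem 1 of [3]. Now consider an edge with label $h$, and put $\xi=\xi(h)$. If the edge enters a leaf, its term in (4) is $-c(x,h)$. Otherwise, by (5), its term is

$$\mathbb E_{\bar h}\,s(x;h,\bar h)+\bar F^+(x+\xi)-\bar F^-(x+\xi-\eta). \tag{6}$$

**Theorem 1.** *Let $Q(u)=u+\beta u(1-u)$ with $0\le\beta\le1$. For every $\eta>0$ and every environment, $F/(p(1-p))$ is nonincreasing in $p$. In particular, the threshold property holds.*

*Proof.* Put $\varphi(x)=p(1-p)$. For every real $v$,

$$\frac{\sigma(x+v)-p}{\varphi(x)}=\frac{e^v-1}{1+p(e^v-1)},\qquad \frac{\varphi(x+v)}{\varphi(x)}=\frac{e^v}{(1+p(e^v-1))^2}. \tag{7}$$

The first ratio is nonincreasing in $p$. The second is nonincreasing if $v\ge0$ and nondecreasing if $v\le0$.

We first show that $-c/\varphi$ and $s/\varphi$ are nonincreasing. Both are linear in $Q$, so it suffices to treat $\beta=0$ and $\beta=1$. Let

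$$p_+=\sigma(x+\xi),\qquad p_-=\sigma(x+\xi-\eta),\qquad U_\pm=(p_\pm-p)/\varphi.$$

Then $U_+\ge0\ge U_-$, and both are nonincreasing by (7).

For $\beta=0$, the claim follows from

$$c/\varphi=1/(1-p),\qquad s/\varphi=(1-\bar h)U_++\bar hU_-.$$

For $\beta=1$, we have $Q(u)=1-(1-u)^2$ and $c=p^2+2(1-h)\varphi$, so $c/\varphi$ is increasing. Also,

$$d(x+\xi,\bar h)=(1-\bar h)^2(2p_+-p_+^2)+2\bar h(1-\bar h)p_-+\bar h^2p_-^2.$$

The three coefficients sum to one. Subtracting $c$ and dividing by $\varphi$ gives

$$\frac s\varphi=2(h-\bar h)+(1-\bar h)^2(2-p-p_+)U_++2\bar h(1-\bar h)U_-+\bar h^2(p+p_-)U_-.$$

Here $(2-p-p_+)U_+$ is a product of nonnegative nonincreasing functions, and $(p+p_-)(-U_-)$ is a product of nonnegative nondecreasing functions. So every term is nonincreasing.

We now use induction on the depth.

- *Base case.* An edge into a leaf contributes $-c/\varphi$, which is nonincreasing.
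- *Induction step.* Suppose that $f=\bar F/\varphi$ is nonincreasing. Dividing (6) by $\varphi(x)$ gives

$$\mathbb E_{\bar h}\frac{s}{\varphi}+f^+(x+\xi)\frac{\varphi(x+\xi)}{\varphi(x)}-f^-(x+\xi-\eta)\frac{\varphi(x+\xi-\eta)}{\varphi(x)}.$$

Since $\xi-\eta\le0\le\xi$, the first product has nonnegative nonincreasing factors, and the second has nonnegative nondecreasing factors. The whole expression is nonincreasing, and so is its average over the edges. □

Discounting amounts to ending the game with a fixed probability after each round. Theorem 1 therefore covers discounted problems, including infinite horizons by passage to the limit.

## V. OPTIMAL POLICIES WITH MANY THRESHOLDS

We first show that a single failure of the threshold property can be multiplied without limit, at the cost of one round. The value function has a corner where the optimal action changes. A corner placed at the top of a hill of $F$ splits that hill in two.

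**Theorem 2.** *Fix $Q$ and $\eta$. If some environment of depth $N$ has more than one threshold, then the number of thresholds is unbounded over environments of depth at most $N+1$.*

*Proof.* Depth one gives $F<0$, so $N\ge2$. Let $\mathcal C_N$ be the set of positive multiples of advantage functions of depth at most $N$. By (P1), it is closed under addition. By (P3), it contains $-q_0$ and $-q_1$, where

$$q_0(x)=Q(\sigma(x)),\qquad q_1(x)=Q(\sigma(x-\eta)).$$

The function $J=q_1/q_0$ is analytic, is smaller than $1$, and tends to $1$ at $+\infty$. It is therefore neither constant nor $\eta$-periodic. So $J'(x)$ and $J(x)-J(x-\eta)$ have isolated zeros.

Each $V(\cdot,z)$ is a maximum of finitely many functions analytic on $\mathbb R$, one for each assignment of actions to nodes. On a compact interval, every advantage function thus consists of finitely many analytic pieces.

Let $\mathcal G$ be the closure of $\{F/q_0:F\in\mathcal C_{N+1}\}$ under uniform convergence on compact sets. It is a convex cone that contains the constant $-1$.

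*Step 1: $C^1$ functions are dense in $\mathcal G$.* Each term of (4) has the form $\bar D(x+v)-c(x,\xi^{-1}(v))$ with $v\in[0,\eta]$. Average it over $v$ against a smooth density supported in $(0,\eta)$ and concentrated near the original value. The average is close to the original term. It is $C^1$, because its first part is a convolution and its second part is smooth. After division by $q_0$ it lies in $\mathcal G$, as a limit of Riemann sums.

*Step 2: one short hill.* By hypothesis and (P2), some $F\in\mathcal C_N$ has signs $-,+,-$ at points $x_1<x_2<x_3$. Replace $F$ by $F-\delta q_1$, with $\delta>0$ small enough to keep these signs. Choose $\delta$ so that the new $F/q_0$ is constant on no subinterval of $[x_1,x_3]$. This is possible because each analytic piece excludes at most one value of $\delta$.

Now $F/q_0$ has finitely many maximizers in $[x_1,x_3]$, all interior. Around one of them, choose $I=[a,b]$ with $b-a<\eta$, such that $F>0$ on $I$ and neither endpoint maximizes $F/q_0$ on $I$.

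*Step 3: a movable corner.* Choose $y_0\in(b,a+\eta)$ such that $F(y_0)>0$, $F$ is analytic near $y_0$ and $y_0-\eta$, $J'(y_0)\neq0$, and $J(y_0)\ne J(y_0-\eta)$. For $t\in[0,1]$, the function

$$F_t=\frac F{F(y_0)}-(1-t)\frac{q_0}{q_0(y_0)}-t\frac{q_1}{q_1(y_0)}\in\mathcal C_N$$

vanishes at $y_0$. By the two conditions on $J$, both $F_t'(y_0)$ and $F_t(y_0-\eta)$ are nonconstant affine functions of $t$. Fix $t$ for which neither is zero.

Take an environment of depth at most $N$ whose advantage is a positive multiple of $F_t$, and let $D_*$ be its function $D$. By (5), $D_*$ has a *convex corner* at $y_0$: its right derivative exceeds its left derivative. For $y\in I$ we have $0<y_0-y<\eta$. Putting an edge labeled $\xi^{-1}(y_0-y)$ in front of this environment shows that

$$H_y(x)=\frac{D_*(x+y_0-y)-c(x,\xi^{-1}(y_0-y))}{q_0(x)}$$

belongs to $\mathcal G$. This function is jointly continuous in $(x,y)$ and has a convex corner at $x=y$.

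*Step 4: splitting.* Say that $G\in\mathcal G$ *has $n$ hills* if $G>0$ on $I$ and there are closed intervals $I_1,\dots,I_n\subset I$, with disjoint interiors, such that

- $\max_{I_n}G<\max_{I_i}G$ for every $i<n$;
- $G<\max_{I_n}G$ at all endpoints of these intervals.

These conditions survive small uniform perturbations on $I$. Step 2 gives a function with one hill.

Suppose that $G$ has $n$ hills. By Step 1 we may take $G$ to be $C^1$. Write $I_n=[a',b']$. Choose $\delta>0$ so small that $G_y=G+\delta H_y$ satisfies the same conditions for every $y\in I_n$. The functions

$$\ell(y)=\max_{[a',y]}G_y,\qquad r(y)=\max_{[y,b']}G_y$$

are continuous, with $\ell(a')<r(a')$ and $\ell(b')>r(b')$. Let $y_*$ be the largest point at which they agree.

Then $r(y_*)=\max_{I_n}G_{y_*}$. This number exceeds the values of $G_{y_*}$ at all the old endpoints and is below its maxima on $I_1,\dots,I_{n-1}$. It also exceeds $G_{y_*}(y_*)$, since a convex corner is not a local maximum. For $y$ slightly larger than $y_*$, these strict inequalities persist and $r(y)<\ell(y)$. So $G_y$ has the $n+1$ hills $I_1,\dots,I_{n-1},[a',y],[y,b']$.

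Finally, take $G$ with $n$ hills and subtract a positive constant slightly smaller than $\max_{I_n}G$. The result lies in $\mathcal G$ and changes sign at least $2n$ times. So does any sufficiently close $F/q_0$ with $F\in\mathcal C_{N+1}$. □

It remains to decide which losses fail. Define

$$\rho(u)=Q'(u)(1-\gamma u).$$

The thresholds in Theorem 2 lie close together. When $\rho$ increases somewhere, a different construction makes the optimal action alternate among states that differ only in the number of past lies.

**Theorem 3.** *Suppose that $\rho'(h)>0$ for some $h\in(0,1)$. Then there are environments whose advantage changes sign arbitrarily often along $0,-\eta,-2\eta,\dots$. Moreover, some path with constant label $h$ has at least two thresholds.*

*Proof.* Let $V_n$ and $F_n$ belong to the path of $n$ edges labeled $h$. Put $\xi=\xi(h)\in(0,\eta)$ and $v_*=\rho(h)/\gamma$. Since $\rho\ge0$ and $\rho'(h)>0$, we have $v_*>0$.

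*Small weights.* By induction on (3), $V_n(x)=nQ(h)+v_ne^x+o(e^x)$ as $x\to-\infty$, where $v_0=0$ and

$$v_{n+1}=\max\{(1-h)Q'(h)+e^{\xi-\eta}v_n,\ -hQ'(h)+e^\xi v_n\}.$$

Both affine maps fix $v_*$ and are increasing. Hence $v_n<v_*$ for all $n$, and

$$\lim_{x\to-\infty}e^{-x}F_{n+1}(x)=(e^\xi-e^{\xi-\eta})(v_n-v_*)<0. \tag{8}$$

*Long horizons.* The function $\Delta(u)=Q(u)-Q(h)-v_*(\xi(u)-\xi(h))$ has derivative $(\rho(u)-\rho(h))/(1-\gamma u)$. It is therefore positive on a punctured neighborhood of $h$.

Fix a very negative $x_*$, and let the attacker lie exactly when $x\ge x_*$. From any starting point, the state enters $[x_*-\eta,x_*+\eta]$ after finitely many rounds and stays there. The errors $u_k$ then lie in a compact subset of the punctured neighborhood. By (2), the total loss is $nQ(h)+\sum_k\Delta(u_k)+O(1)$. Thus $V_n(x)-nQ(h)\to\infty$ for every $x$.

For any $X$, summing (4) gives

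$$\sum_{m\ge0}F_{n+1}(X-m\eta)=V_n(X+\xi)-nQ(h)-\sum_{m\ge0}c(X-m\eta,h).$$

The last sum is finite, because $c(x,h)=O(e^x)$. The left side therefore tends to infinity with $n$, which forces

$$\sup_{n\ge1,\ m\ge0}\ e^{-(X-m\eta)}F_n(X-m\eta)=\infty. \tag{9}$$

In particular, some $F_n$ takes a positive value. By (8) and (P2), that path has at least two thresholds.

*Adding sign changes.* Let $G$ be a positive combination of finitely many $F_n$, with alternating signs at certain nonpositive points of $\eta\mathbb Z$. By (8), there are a lattice point $X$ to their left and a constant $C$ such that $-Ce^x\le G(x)<0$ for $x\le X$.

Since $|F_n|\le Q(1)$, there is $\delta>0$ such that, for every $n$, adding $\delta F_n$ preserves the signs of $G$ at those points and at $X$. By (9), we can choose $n$ and a lattice point $x<X$ with $\delta F_n(x)>Ce^x$. Then $G+\delta F_n$ is positive at $x$, and it is negative far to the left by (8). This adds two sign changes. Starting from $G=F_1$, iterate and apply (P1). □

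For the remaining losses, we isolate the term $s$ in (6). Call a pair $(h,\bar h)$ *usable at $x_0$* if $\bar h=0$, or if $s(y;\bar h,0)>0$ at $y=x_0+\xi(h)-\eta/2$.

**Lemma 3.** *Assume the threshold property. Let $f$ and $g$ be the functions $s(\cdot;h,\bar h)$ of two pairs usable at $x_0$. If $f(x_0)>0>g(x_0)$, then*

$$f'(x_0)/f(x_0)\le g'(x_0)/g(x_0).$$

*Proof.* We claim that, for a usable pair, $s(\cdot;h,\bar h)$ is a pointwise limit of advantage functions on $|x-x_0|\le\eta/2$. For $\bar h=0$, this holds on all of $\mathbb R$: use the paths $h,0,\dots,0$ and (P3).

Otherwise, a long path $\bar h,0,\dots,0$ has positive advantage at $y$, while the single edge $\bar h$ has negative advantage there. Some mixture of the two has an advantage $\bar F$ with $\bar F(y)=0$. It is a limit of mixtures that are positive at $y$, and also of mixtures that are negative at $y$. The threshold property therefore gives $\bar F\ge0$ to the left of $y$ and $\bar F\le0$ to the right.

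Put an edge labeled $h$ in front of this mixture. The last two terms of (6) vanish for $|x-x_0|\le\eta/2$, which proves the claim.

If the asserted inequality failed, $f/f(x_0)+g/|g(x_0)|$ would cross zero upward at $x_0$. By the claim and (P1), some advantage function would be negative at one point and positive at a larger one. This contradicts the threshold property. □

**Theorem 4.** *The threshold property holds for every $\eta>0$ if and only if $Q$ is a positive multiple of $u+\beta u(1-u)$ with $0\le\beta\le1$. For every other $Q$ and each sufficiently small $\eta$, the number of thresholds is unbounded over environments of some fixed depth.*

*Proof.* By Theorems 1 and 2, it suffices to show that every other $Q$ fails the threshold property for all small $\eta$. If $Q''(h)>0$ for some $h$, then $\rho'(h)>0$ for small $\eta$, and Theorem 3 applies.

So let $Q$ be concave. It is not a polynomial of degree at most two, since it would then have the stated form. By analyticity, $Q'$ is strictly decreasing. Hence $\partial_hc(x,h)=(1-p)R(p,h)$, where

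$$R(p,h)=Q'(h+p(1-h))-Q'(h-ph)<0.$$

Consider the positive functions $c(\cdot,h_1)-c(\cdot,h_2)$ with $0<h_1<h_2<1$. Suppose that they are all proportional. Letting $h_2\downarrow h_1$ gives $R(p,h)=\kappa(h)R(p,\tfrac12)$ for some function $\kappa$. For fixed $h$, both sides extend analytically across $p=0$, and the right side is odd in $p$. The coefficient of $p^2$ on the left is $Q'''(h)(1-2h)/2$. Thus $Q'''\equiv0$, a contradiction.

There are therefore two such functions, $w=c(\cdot,h_1)-c(\cdot,h_2)$ and $\tilde w=c(\cdot,h_3)-c(\cdot,h_4)$, and a point $x_0$ at which $w'/w>\tilde w'/\tilde w$.

As $\eta\to0$, $s(\cdot;h,\bar h)$ converges to $c(\cdot,\bar h)-c(\cdot,h)$, locally uniformly and together with its derivative. So

$$f=s(\cdot;h_2,h_1)\to w,\qquad g=s(\cdot;h_3,h_4)\to-\tilde w.$$

Both pairs are usable at $x_0$ for small $\eta$, because $c(x_0,0)>c(x_0,\bar h)$ when $\bar h>0$. The conclusion of Lemma 3 thus fails for all small $\eta$. □

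## VI. RESULTS FOR THE THREE STANDARD LOSSES

### A. Logarithmic loss

In [3], recommendations are clipped to $\{\epsilon,1-\epsilon\}$ with $0<\epsilon<1/2$. Up to an additive constant, the loss is

$$Q(u)=-\ln(1-\gamma_0u),\qquad \gamma_0=1-e^{-\eta_0},\qquad \eta_0=\ln\frac{1-\epsilon}{\epsilon}.$$

The Bayesian update of [3] is $\eta=\eta_0$. In that case $Q=\xi$, and (2) shows that always lying is optimal in every environment, since it minimizes the final state. Any change of the learning rate destroys this structure.

**Theorem 5.** *For this loss and each $\eta\ne\eta_0$, the number of thresholds is unbounded over environments of some fixed depth.*

*Proof.* By Theorem 2, it suffices to refute the threshold property. We have

$$\rho(u)-\rho(v)=\frac{\gamma_0(\gamma-\gamma_0)(v-u)}{(1-\gamma_0u)(1-\gamma_0v)}. \tag{10}$$

If $\eta<\eta_0$, then $\rho'>0$, and Theorem 3 applies.

Let $\eta>\eta_0$. Then $\rho$ is strictly decreasing, so $Q\circ\xi^{-1}$ is strictly concave. It vanishes at zero and is therefore strictly subadditive. Since $\xi(\sigma(y+\eta))+\xi(1-\sigma(y))=\xi(1)$, we get

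$$s(y;1,0)=Q(\sigma(y+\eta))+Q(1-\sigma(y))-Q(1)>0$$

for all $y$. Thus the pairs $(t,0)$ and $(1-t,1)$ are usable everywhere.

Their functions $s$ vanish identically at $t=0$ and are jointly smooth in $(x,t)$. Differentiating in $t$ at $t=0$ gives

$$\frac{s(x;t,0)}t\to(1-p)\big(\rho(0)-\rho(p)\big)>0,$$

$$\frac{s(x;1-t,1)}t\to-e^\eta(1-p)\big(\rho(1-p)-\rho(1)\big)<0,$$

with convergence of the $x$-derivatives as well. By (10), the first limit divided by the absolute value of the second is a positive multiple of $(1-\gamma_0+\gamma_0p)/(1-\gamma_0p)$. This ratio has positive derivative, so the conclusion of Lemma 3 fails for small $t>0$. □

### B. Square loss

For $Q(u)=u^\alpha$ with $\alpha>1$, we have $\rho'>0$ near zero. So Theorem 3 applies at every learning rate, including the rate $\eta=1$ simulated in [3]. The next two results show that, for the square loss, failure does not require correlated experts.

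**Proposition 1.** *Let $Q(u)=u^2$, $\eta>0$ and $\mu\in[\frac12,1)$. Let $K$ equally weighted honest experts be correct with probability $\mu$, independently across experts and rounds. For some horizon and all large $K$, there are at least two thresholds.*

*Proof.* At $h=1-\mu$ we have $\rho'(h)=2(1-2\gamma h)>0$. By Theorem 3, a path of some length $n$ with constant label $h$ has at least two thresholds.

During $n$ rounds, no honest expert holds more than $e^{n\eta}/K$ of the honest weight. Given the past, each $h_k$ thus has mean $h$ and variance $O(1/K)$. So the loss of every action sequence converges to its loss on the path, in expectation and uniformly over the sequences. The two values $V(x,z)$ converge as well, and the strict signs of $F$ persist. □

**Proposition 2.** *Let $Q(u)=u^2$ and $\eta=\ln6$. With one honest expert who is correct independently with probability $\mu\in(0,1)$, the number of thresholds tends to infinity with the horizon.*

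*Proof.* Put $\nu=1-\mu$, $A(x)=\sigma(x)^2$ and $B(x)=1-(1-\sigma(x-\eta))^2$. The total loss is the number of honest errors, plus $A(x)$ for each move from $x$ to $x-\eta$, minus $B(x)$ for each move from $x-\eta$ to $x$. Clearing denominators shows that $A(x)-B(x)$ has the sign of $(2e^x-3)(4-e^x)$.

On $\eta\mathbb Z$ we have $A<B$. Let $\Psi(x)=\sum_{m\ge0}A(x-m\eta)$. The moves contribute at most $\Psi(x_{\rm start})-\Psi(x_{\rm end})$, with equality for always lying. Any true recommendation makes $x_{\rm end}$ strictly larger. Hence $F_n<0$ on $\eta\mathbb Z$ for every horizon $n$.

Now consider the lattice $\ln2+\eta\mathbb Z$, on which $A>B$ at $\ln 2$ and $A<B$ elsewhere. Equation (3) reads

$$V_{n+1}(x)-V_n(x)-\nu=\max\{\mu(A(x)-D_n(x)),\ \nu(D_n(x+\eta)-B(x+\eta))\},$$

where the first entry corresponds to lying. We have $F_2\ge F_1$ because $D_1\ge0$, and (6) preserves order. So the bounded sequence $F_n$ increases to a limit $F_\infty$. By (5), $D_n$ converges to some $D_\infty\ge0$.

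The right side above thus converges to a limit $\Gamma$, which is constant on the lattice because $D_{n+1}-D_n\to0$. Moving back and forth between $\ln2$ and $\ln2-\eta$ earns a positive amount per round trip, and a round trip has finite expected length. Hence $\Gamma>0$.

Suppose that $F_\infty(x)\le0$ at a lattice point $x<\ln2$. Then $D_\infty(x)=A(x)-\Gamma/\mu<B(x)$. At $x-\eta$, the second entry of the limiting maximum is therefore negative, so the first equals $\Gamma$. Repeating gives $D_\infty(x-m\eta)=A(x-m\eta)-\Gamma/\mu$ for all $m$. This is negative for large $m$, a contradiction.

Thus $F_n(\ln2-m\eta)>0$ for each $m\ge1$ and all large $n$. These points interlace with $\eta\mathbb Z$. □

### C. Absolute loss

Theorem 1 proves the threshold structure observed in [3] at every horizon. The accompanying observation, that the threshold is nondecreasing in the honest accuracy, does not hold in general.

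**Proposition 3.** *Let $Q(u)=u$, with one honest expert who is correct independently with probability $\mu\in(0,1)$. With $N$ rounds left, let $\theta_N(\mu)$ be the supremum of the weights $p$ at which $F>0$, or zero if there are none. Put $\lambda=1-\gamma\mu$. Then $\theta_N(\mu)>0$ if and only if $\lambda-\lambda^N>e^{-\eta}$.*

*Proof.* By Theorem 1, $\theta_N>0$ exactly when $\lim_{x\to-\infty}e^{-x}F_N(x)>0$. We have $V_n(x)=n(1-\mu)+v_ne^x+o(e^x)$, where $v_0=0$ and

$$v_{n+1}=\max\{\mu+\lambda v_n,\ \mu-1+e^\eta\lambda v_n\}.$$

The limit equals $(e^\eta-1)\lambda v_{N-1}-1$. The first entry of the maximum gives $v_n\ge(1-\lambda^n)/\gamma$, so the limit is at least $e^\eta(\lambda-\lambda^N)-1$. If this expression is nonpositive, it is nonpositive at every shorter horizon too. By induction, the first entry then attains each maximum, and the bound is an equality. □

For $\eta=1$ and $N=3$, $\lambda-\lambda^3$ is about $0.384$ at $\mu=0.7$ and $0.351$ at $\mu=0.9$, while $e^{-1}\approx0.368$. Hence $\theta_3(0.7)>0=\theta_3(0.9)$. At this rate, monotonicity fails for every $N\ge3$, because $\theta_N(0.7)>0$ while $\theta_N(\mu)=0$ for $\mu$ close enough to $1$.

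## VII. CONCLUSIONS AND REMARKS

Among the losses considered here, threshold attacks are optimal against all honest populations and at all learning rates exactly for the concave quadratics. For a given loss and learning rate, the worst-case number of thresholds is either at most one or infinite. The threshold structure that [3] observed for the absolute loss thus extends to every honest population. Its greedy theorem for the logarithmic loss extends to every population only at the Bayesian learning rate.

Our general counterexamples use large, correlated populations. We have not determined which losses always admit threshold attacks against independent honest experts, nor classified all losses at a single fixed learning rate.

## REFERENCES

[1] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.

[2] V. G. Vovk, "Aggregating strategies," in *Proc. Third Workshop on Computational Learning Theory*, 1990.

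[3] A. Truong and N. Kiyavash, "Optimal adversarial strategies in learning with expert advice," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[4] A. Truong, S. R. Etesami, J. Etesami, and N. Kiyavash, "Optimal attack strategies against predictors: Learning from expert advice," *IEEE Transactions on Information Forensics and Security*, vol. 13, 2018.

[5] S. R. Etesami, N. Kiyavash, V. Leon, and H. V. Poor, "Optimal adversarial policies in the multiplicative learning system with a malicious expert," arXiv:2001.00543.

[6] E. Bayraktar, H. V. Poor, and X. Zhang, "Malicious experts versus the multiplicative weights algorithm in online prediction," *IEEE Transactions on Information Theory*, vol. 67, pp. 559–565, 2021.

[7] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] J. K.-H. Quah and B. Strulovici, "Aggregating the single crossing property," *Econometrica*, vol. 80, 2012.

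[9] N. Gravin, Y. Peres, and B. Sivan, "Tight lower bounds for multiplicative weights algorithmic families," arXiv:1607.02834.
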